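\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\IGW}{\mathsf{IGW}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\intercal}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bX}{\mathbf{\Xi}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tr}{Tr}

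\title[An Elementary Solution of Univariate IGW]{An Elementary Solution of the Univariate Inner Product Gromov--Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sliced inner product Gromov--Wasserstein (IGW) distances rest on a theorem of Gong, Rioux, and Goldfeld: on the real line, the IGW problem is solved by the increasing or the decreasing coupling. We prove this theorem in full, without optimal transport theory, by a short computation with distribution functions in the manner of Hoeffding and Fr\'echet. A single inequality gives the optimal value, all optimal couplings, and a sharp stability estimate. We also reprove the other theorem of the same paper, on the convergence of a subgradient method for sliced IGW, using Taylor's formula in place of semialgebraic geometry.
\end{abstract}

\maketitle

\section{Introduction}

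Gromov--Wasserstein (GW) distances compare distributions on different spaces by asking how well a coupling can preserve pairwise relations. When these relations are inner products, the resulting distance between $\mu\in\cP_2(\R^{d_x})$ and $\nu\in\cP_2(\R^{d_y})$ is given by
\[
\IGW(\mu,\nu)^2\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\cJ(\pi),
\qquad
\cJ(\pi)\coloneqq\iint\big|\langle x,x'\rangle-\langle y,y'\rangle\big|^2\,d\pi(x,y)\,d\pi(x',y'),
\]
where $\Pi(\mu,\nu)$ denotes the set of couplings. This is a nonconvex problem. Gong, Rioux, and Goldfeld \cite[Theorem 3.1]{GRG} solved it for arbitrary square-integrable marginals on the line, and built a sliced IGW distance on that solution.

Their proof is brief because it reduces the problem to two quadratic optimal transport (OT) problems and quotes the solution of those from \cite[Theorem 2.9]{San}. The quoted theorem carries the difficulty. Its proof obtains an optimal plan by compactness, shows that the support of such a plan is cyclically monotone, and then identifies the plans with monotone support. None of these three steps is needed to solve the IGW problem.

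\subsection{Contributions}
We compare an arbitrary coupling $\pi$ directly with the increasing coupling $\pi^\star$ and the decreasing coupling $\pi_\star$. In terms of joint distribution functions, we show that
\begin{equation}\label{eq:main}
\cJ(\pi)\ \geq\ \min\{\cJ(\pi^\star),\cJ(\pi_\star)\}
+2\,\|F_\pi-F_{\pi^\star}\|_{L^1(\R^2)}\,\|F_\pi-F_{\pi_\star}\|_{L^1(\R^2)}.
\end{equation}
The optimal value, the existence of a minimizer, and the list of all minimizers can be read off from \eqref{eq:main}. The proof uses the elementary bounds on the probability that two events both occur, Fubini's theorem, and one algebraic identity. Atoms and unbounded supports need no separate treatment.

The only other theorem in \cite{GRG}, Theorem 4.11, concerns the algorithm used to compute sliced IGW, and we simplify its proof as well. The original argument shows that the objective is semialgebraic, by enumerating the vertices of $\Pi(\mu,\nu)$ for finitely supported marginals, and then invokes the convergence theory of \cite{DDKL} for Whitney stratifiable functions. We use only that the sliced cost is a polynomial minus a convex function. This makes every sufficiently small subgradient step a descent step, for all square-integrable marginals.

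\subsection{Related Literature}
Vayer \cite[Theorem 4.2.4]{Vay} solved univariate IGW when one marginal is absolutely continuous, and \cite{GRG} removed that assumption. Wang and Zhang \cite[Propositions 6 and 7]{WZ} showed that a class of product costs, which contains the interaction term of univariate IGW, is minimized by mixtures of $\pi^\star$ and $\pi_\star$.

Our proof shares its opening step, the expansion of the square, with \cite{GRG}. The two facts that replace OT theory are classical, and we prove both. They are the bounds of Hoeffding \cite{Hoe} and Fr\'echet \cite{Fre} on joint distribution functions, and Hoeffding's covariance identity (see also \cite[Lemma 2]{Leh}). Combining them to find extremal correlations is classical too; see \cite{Tch,Whi}. What we add is their direct application to IGW and the remainder term in \eqref{eq:main}.

The algorithm in \cite{GRG} is an instance of the constraint dissolving method of Hu, Xiao, Liu, and Toh \cite{HXLT}. The identities for the map $A$ below, the invariant neighborhood of the Stiefel manifold, and the argument that critical points are feasible come from that work, and we rederive the cases we need. Descent inequalities for smooth-minus-convex (upper-$C^2$) functions are known, and underlie the methods of \cite{ACPT,KKL}. Our treatment of cluster points follows the usual one for gradient descent with diminishing steps \cite{Ber}.

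\section{Background and Preliminaries}

Write $\cP_2(\R^d)$ for the set of Borel probability measures with $M_2(\mu)\coloneqq\int\|x\|^2d\mu<\infty$, and $T_\sharp\mu$ for the image of $\mu$ under $T$. For probability measures $\mu$ on $\R$ and $\pi$ on $\R^2$, set
\[
F_\mu(s)\coloneqq\mu((-\infty,s]),\qquad F_\pi(s,t)\coloneqq\pi((-\infty,s]\times(-\infty,t]).
\]
Distribution functions are right-continuous and determine their measures. Hence $F_\pi=F_\rho$ almost everywhere implies $\pi=\rho$.

Let $\upsilon$ be the uniform distribution on $(0,1)$. The quantile function $F_\mu^{-1}(u)\coloneqq\inf\{s:F_\mu(s)\geq u\}$ is nondecreasing on $(0,1)$. It pushes $\upsilon$ to $\mu$, because $F_\mu^{-1}(u)\leq s$ if and only if $u\leq F_\mu(s)$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\F$ are the Frobenius inner product and norm, $\|\cdot\|_\op$ is the operator norm, and $\Phi(\mathbf M)\coloneqq(\mathbf M+\mathbf M^\T)/2$. We write $\partial$ for the Clarke subdifferential. It appears only in Theorem~\ref{thm:alg}, where we use the following basic rule \cite[Sections 2.2 and 2.3]{Cla}. If $P$ is $C^1$ and $Q$ is finite and convex, then $\partial(P-Q)=\nabla P-\partial Q$, where $\partial Q$ is the subdifferential of convex analysis, which has a closed graph.

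\section{Closed-Form Solution on the Line}

Given $\mu,\nu\in\cP_2(\R)$, put
\[
f\coloneqq F_\mu^{-1},\qquad \check f\coloneqq-F^{-1}_{(-\id)_\sharp\mu},\qquad g\coloneqq F_\nu^{-1}.
\]
Thus $f$ is nondecreasing, $\check f$ is nonincreasing, and both push $\upsilon$ to $\mu$. The increasing and decreasing couplings are $\pi^\star\coloneqq(f,g)_\sharp\upsilon$ and $\pi_\star\coloneqq(\check f,g)_\sharp\upsilon$. The following statement contains all of \cite[Theorem 3.1]{GRG}; see Section~\ref{sec:proof-main} for the proof.

\begin{theorem}[Univariate IGW]\label{thm:main}
Let $\mu,\nu\in\cP_2(\R)$. Every $\pi\in\Pi(\mu,\nu)$ satisfies \eqref{eq:main}. Consequently,
\begin{equation}\label{eq:value}
\IGW(\mu,\nu)^2=M_2(\mu)^2+M_2(\nu)^2-2\max\left\{\Big(\int xy\,d\pi^\star\Big)^2,\Big(\int xy\,d\pi_\star\Big)^2\right\},
\end{equation}
and the optimal couplings are exactly those among $\pi^\star,\pi_\star$ that attain this maximum.

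When $\mu$ and $\nu$ are uniform on $x^{(1)}<\dots<x^{(N)}$ and $y^{(1)}<\dots<y^{(N)}$, the couplings $\pi^\star$ and $\pi_\star$ are induced by $x^{(i)}\mapsto y^{(i)}$ and $x^{(i)}\mapsto y^{(N-i+1)}$, respectively.
\end{theorem}

The constant $2$ in \eqref{eq:main} cannot be increased. If $\mu=\nu$ is uniform on $\{-1,1\}$ and $\pi=\mu\otimes\nu$, then $\cJ(\pi)=2$, the minimum is $0$, and both norms equal $1$.

\section{Subgradient Method for Sliced IGW}

Now let $\mu\in\cP_2(\R^{d_x})$ and $\nu\in\cP_2(\R^{d_y})$ with $d_x\leq d_y$, and fix unit vectors $\theta_1,\dots,\theta_R\in\R^{d_y}$. In \cite{GRG}, the sliced distance is approximated by minimizing
\[
F(\bD)\coloneqq\frac1R\sum_{i=1}^R\IGW\big((\theta_i^\T\bD)_\sharp\mu,(\theta_i^\T)_\sharp\nu\big)^2,\qquad\bD\in\R^{d_y\times d_x},
\]
over the Stiefel manifold, which is the zero set of $\bE=\bE(\bD)\coloneqq\bD^\T\bD-\bI$. As in that paper, a point $\bD$ of the manifold is \emph{Riemannian critical} if $\bS-\bD\Phi(\bD^\T\bS)=0$ for some $\bS\in\partial F(\bD)$. Define
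\[
A(\bD)\coloneqq\bD\big(\bI-\tfrac12\bE+\tfrac38\bE^2\big),\qquad
H(\bD)\coloneqq F(A(\bD))+\tfrac\beta4\|\bE\|_\F^2,\qquad
\Omega\coloneqq\{\bD:\|\bE\|_\F\leq\tfrac16\},
\]
where $\beta>0$. Algorithm 1 of \cite{GRG} starts at $\bD_1\in\Omega$ and iterates
\begin{equation}\label{eq:alg}
\bD_{k+1}=\bD_k-\eta_k\bG_k,\qquad
\bG_k=DA_{[\bD_k]}(\bS_k)+\beta\bD_k\bE(\bD_k),\qquad
\bS_k\in\partial F(A(\bD_k)),
\end{equation}
where $DA_{[\bD]}$ is the derivative of $A$ at $\bD$.

\begin{theorem}[Convergence]\label{thm:alg}
Set $r\coloneqq\sqrt{217/216}$ and $\alpha\coloneqq4rM_2(\mu)\big(M_2(\nu)+r^2M_2(\mu)\big)$. Assume that $\beta\geq162\alpha$, $0\leq\eta_k\leq1/(2\beta)$, $\eta_k\to0$, and $\sum_k\eta_k=\infty$. Then the iterates \eqref{eq:alg} stay in the compact set $\Omega$, and all their cluster points are Riemannian critical points of $F$.
\end{theorem}

The hypotheses of \cite[Theorem 4.11]{GRG} imply these, since square-summable steps tend to zero. The proof, in Section~\ref{sec:proof-alg}, is independent of Theorem~\ref{thm:main} apart from the expansion \eqref{eq:expand}.

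\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
Fix $\pi\in\Pi(\mu,\nu)$. The function $xy$ is integrable under every coupling, as $2|xy|\leq x^2+y^2$. Expanding $(xx'-yy')^2$ gives
\begin{equation}\label{eq:expand}
\cJ(\pi)=M_2(\mu)^2+M_2(\nu)^2-2\Big(\int xy\,d\pi\Big)^2.
\end{equation}

Fix $s,t\in\R$. The events $\{x\leq s\}$ and $\{y\leq t\}$ have probabilities $p=F_\mu(s)$ and $q=F_\nu(t)$, so their intersection has probability between $\max\{p+q-1,0\}$ and $\min\{p,q\}$. The upper bound is attained by $\pi^\star$, because $\{f\leq s\}$ and $\{g\leq t\}$ are intervals at the same end of $(0,1)$. The lower bound is attained by $\pi_\star$, because $\{\check f\leq s\}$ and $\{g\leq t\}$ are intervals at opposite ends. Thus
\begin{equation}\label{eq:frechet}
F_{\pi_\star}\leq F_\pi\leq F_{\pi^\star}.
\end{equation}

Next, $h_s(x)\coloneqq\mathbf 1_{\{0\leq s\}}-\mathbf 1_{\{x\leq s\}}$ satisfies $\int h_s(x)\,ds=x$ and $\int|h_s(x)|\,ds=|x|$. The product $h_s(x)h_t(y)$ equals $\mathbf 1_{\{x\leq s,\,y\leq t\}}$ plus a bounded function of $x$ and a bounded function of $y$, and the integrals of these last two do not depend on the coupling. By Fubini's theorem, for any $\rho\in\Pi(\mu,\nu)$,
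\begin{equation}\label{eq:hoeffding}
\int xy\,d(\rho-\pi)=\iint\Big(\int h_s(x)h_t(y)\,d(\rho-\pi)\Big)ds\,dt=\iint(F_\rho-F_\pi)\,ds\,dt.
\end{equation}

Put $c=\int xy\,d\pi$, $a=\|F_\pi-F_{\pi^\star}\|_{L^1}$, and $b=\|F_\pi-F_{\pi_\star}\|_{L^1}$. By \eqref{eq:frechet} and \eqref{eq:hoeffding}, $\int xy\,d\pi^\star=c+a$ and $\int xy\,d\pi_\star=c-b$. The identity
\[
b(c+a)^2+a(c-b)^2=(a+b)(c^2+ab)
\]
shows that $\max\{(c+a)^2,(c-b)^2\}\geq c^2+ab$, the case $a=b=0$ being trivial. In view of \eqref{eq:expand}, this is \eqref{eq:main}.

Since $\pi^\star$ and $\pi_\star$ are themselves couplings, \eqref{eq:value} follows. If $\pi$ is optimal, then \eqref{eq:main} forces $ab=0$, so $\pi=\pi^\star$ or $\pi=\pi_\star$. Finally, for the uniform marginals in the statement, $f$, $\check f$, and $g$ take the values $x^{(i)}$, $x^{(N-i+1)}$, and $y^{(i)}$ on $(\frac{i-1}N,\frac iN)$, which gives the two matchings.\qed

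\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:proof-alg}
We split $F$ into a smooth and a concave part, confine the iterates to $\Omega$, and then argue as for smooth gradient descent.

\medskip\noindent\textbf{Step 1: Decomposition and bounds.}
Every coupling of one-dimensional projections of $\mu$ and $\nu$ is the image of a coupling of $\mu$ and $\nu$. Indeed, one draws the projected pair, and then draws $x$ and $y$ from the conditional laws of $\mu$ and $\nu$ given their respective projections. With $\bR_\mu=\int xx^\T d\mu$ and $\bC_\pi=\int xy^\T d\pi$, equation \eqref{eq:expand} therefore gives $F=P-Q$, where
\[
P(\bZ)=\frac1R\sum_{i=1}^R\Big[(\theta_i^\T\bZ\bR_\mu\bZ^\T\theta_i)^2+(\theta_i^\T\bR_\nu\theta_i)^2\Big],\qquad
Q(\bZ)=\frac2R\sum_{i=1}^R\Big(\sup_{\pi\in\Pi(\mu,\nu)}|\theta_i^\T\bZ\bC_\pi\theta_i|\Big)^2.
\]
Here $P$ is a polynomial with $\|\nabla P(\bZ)\|_\F\leq4M_2(\mu)^2\|\bZ\|_\op^3$. Each supremum is a seminorm in $\bZ$, bounded by $\sqrt{M_2(\mu)M_2(\nu)}\,\|\bZ\|_\op$ by Cauchy--Schwarz. So $Q$ is convex, and
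\[
|Q(\bZ')-Q(\bZ)|\leq2M_2(\mu)M_2(\nu)\big(\|\bZ\|_\op+\|\bZ'\|_\op\big)\|\bZ'-\bZ\|_\F.
\]
Its subgradients at $\bZ$ thus have norm at most $4M_2(\mu)M_2(\nu)\|\bZ\|_\op$.

Let $\bD\in\Omega$, so that $\|\bD\|_\op^2\leq7/6$. Multiplying out and differentiating, respectively, we get
\begin{align}
A(\bD)^\T A(\bD)&=\bI+\tfrac1{64}\bE^3(40\bI-15\bE+9\bE^2),\notag\\
DA_{[\bD]}(\bX)&=\bX\big(\bI-\tfrac12\bE+\tfrac38\bE^2\big)-\bD\Phi(\bD^\T\bX)+\tfrac32\bD\Phi\big(\Phi(\bD^\T\bX)\bE\big).\label{eq:DA}
\end{align}
The first line gives $\|A(\bD)\|_\op\leq r$. Hence every $\bS\in\partial F(A(\bD))$ satisfies
\begin{equation}\label{eq:bounds}
\|\bS\|_\F\leq\alpha,\qquad
\|DA_{[\bD]}(\bS)\|_\F\leq\big(1+\tfrac1{12}+\tfrac1{96}+\tfrac76+\tfrac7{24}\big)\alpha\leq3\alpha\leq\beta/54.
\end{equation}
Also, $DA_{[\bD]}$ is self-adjoint, since $A$ is the gradient of $\Tr(\frac12\bE-\frac18\bE^2+\frac1{16}\bE^3)$.

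\medskip\noindent\textbf{Step 2: The iterates stay in $\Omega$.}
Suppose that $\bD_k\in\Omega$, and let $\bE=\bE(\bD_k)$ and $\tau=\beta\eta_k\in[0,\frac12]$. By \eqref{eq:bounds}, $\bD_{k+1}=\bB-\tau\bW$ with $\bB=\bD_k(\bI-\tau\bE)$, $\|\bB\|_\op\leq2$, and $\|\bW\|_\F\leq1/54$.

The eigenvalues of $\bE(\bB)=(\bI+\bE)(\bI-\tau\bE)^2-\bI$ are $e\,[1-\tau(1+e)(2-\tau e)]$, where $e$ runs over the eigenvalues of $\bE$. As $|e|\leq1/6$, we have $1\leq(1+e)(2-\tau e)\leq3$. Since $\tau\leq1/2$, the bracket has modulus at most $1-\tau$. Therefore
\[
\|\bE(\bD_{k+1})\|_\F\leq\|\bE(\bB)\|_\F+2\tau\|\bB\|_\op\|\bW\|_\F+\tau^2\|\bW\|_\F^2\leq\frac{1-\tau}6+\frac{5\tau}{54}\leq\frac16.
\]

\medskip\noindent\textbf{Step 3: Descent.}
Let $\bZ_k=A(\bD_k)$ and $\bV_k=\nabla P(\bZ_k)-\bS_k\in\partial Q(\bZ_k)$. By convexity of $Q$, the polynomial
\[
H_k(\bD)\coloneqq P(A(\bD))-Q(\bZ_k)-\langle\bV_k,A(\bD)-\bZ_k\rangle+\tfrac\beta4\|\bE(\bD)\|_\F^2
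\]
lies above $H$. At $\bD_k$ it equals $H$ and has gradient $\bG_k$. The $\bV_k$ are bounded, so the Hessians of the $H_k$ are bounded on the convex hull of $\Omega$ by a constant $L>0$ independent of $k$. Taylor's formula yields
\begin{equation}\label{eq:descent}
H(\bD_{k+1})\leq H_k(\bD_{k+1})\leq H(\bD_k)-\eta_k\big(1-\tfrac L2\eta_k\big)\|\bG_k\|_\F^2.
\end{equation}
Since $H\geq0$ and $\eta_k\to0$, summing gives $\sum_k\eta_k\|\bG_k\|_\F^2<\infty$.

\medskip\noindent\textbf{Step 4: Cluster points.}
Let $\bD$ be a cluster point. We claim that $0$ belongs to
\[
\cG(\bD)\coloneqq DA_{[\bD]}\big(\partial F(A(\bD))\big)+\beta\bD\bE(\bD).
\]
Suppose not. The graph of $\cG$ over $\Omega$ is compact, by \eqref{eq:bounds} and because $\partial Q$ has a closed graph. So there is $\varepsilon>0$ with $\|\bG_k\|_\F\geq\varepsilon$ for all $k$ in $\mathcal K\coloneqq\{k:\|\bD_k-\bD\|_\F<2\varepsilon\}$. By Step 3,
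\[
\sum_{k\in\mathcal K}\eta_k<\infty
\qquad\text{and}\qquad
\sum_{k\in\mathcal K}\|\bD_{k+1}-\bD_k\|_\F=\sum_{k\in\mathcal K}\eta_k\|\bG_k\|_\F<\infty.
\]
Choose $n$ such that $\|\bD_n-\bD\|_\F<\varepsilon$ and the terms of the second series with $k\geq n$ sum to less than $\varepsilon$. By induction, every $k\geq n$ lies in $\mathcal K$. This contradicts $\sum_k\eta_k=\infty$ and proves the claim.

Thus $DA_{[\bD]}(\bS)+\beta\bD\bE=0$ for some $\bS\in\partial F(A(\bD))$, where $\bE=\bE(\bD)$. Pair this equation with $\bD\bE$. Since $DA_{[\bD]}$ is self-adjoint and \eqref{eq:DA} gives $DA_{[\bD]}(\bD\bE)=\frac{15}8\bD\bE^3$, we obtain
\[
\tfrac56\beta\|\bE\|_\F^2\leq\beta\|\bD\bE\|_\F^2=-\tfrac{15}8\langle\bS,\bD\bE^3\rangle\leq\tfrac{15}8\sqrt{\tfrac76}\,\alpha\|\bE\|_\F^3\leq\alpha\|\bE\|_\F^2.
\]
As $\frac56\beta>\alpha$, it follows that $\bE=0$. Then $A(\bD)=\bD$, and the equation reads $\bS-\bD\Phi(\bD^\T\bS)=0$ with $\bS\in\partial F(\bD)$, as required.\qed

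\section{Conclusion and Future Directions}

The univariate IGW problem can be solved by comparing joint distribution functions, and the same computation shows that nearly optimal couplings are close to $\pi^\star$ or $\pi_\star$. The convergence of the subgradient method for sliced IGW follows from the concavity of the nonsmooth part of its cost.

The descent inequality also has a quantitative consequence. For a constant step $0<\eta\leq\min\{1/(2\beta),1/L\}$, summing \eqref{eq:descent} gives $\min_{k\leq K}\|\bG_k\|_\F^2\leq2H(\bD_1)/(\eta K)$. We have not tried to optimize $L$ or the threshold on $\beta$. Sharper values would be useful for choosing step sizes in practice.

\begin{thebibliography}{99}

\bibitem{ACPT} F.~J. Arag\'on-Artacho, R.~Campoy, P.~P\'erez-Aros, and D.~Torregrosa-Bel\'en, \emph{Nonmonotone subgradient methods based on a local descent lemma}, arXiv:2510.19341, 2025.

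\bibitem{Ber} D.~P. Bertsekas, \emph{Nonlinear programming}, 2nd ed., Athena Scientific, 1999.

\bibitem{Cla} F.~H. Clarke, \emph{Optimization and nonsmooth analysis}, SIAM, 1990.

\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math. \textbf{20} (2020), 119--154.

\bibitem{Fre} M.~Fr\'echet, \emph{Sur les tableaux de corr\'elation dont les marges sont donn\'ees}, Ann. Univ. Lyon Sect. A \textbf{14} (1951), 53--77.

\bibitem{GRG} X.~Gong, G.~Rioux, and Z.~Goldfeld, \emph{Sliced inner product Gromov--Wasserstein distances}, arXiv:2605.08546, 2026.

\bibitem{Hoe} W.~Hoeffding, \emph{Ma{\ss}stabinvariante Korrelationstheorie}, Schr. Math. Inst. Inst. Angew. Math. Univ. Berlin \textbf{5} (1940), 179--233.

\bibitem{HXLT} X.~Hu, N.~Xiao, X.~Liu, and K.-C. Toh, \emph{A constraint dissolving approach for nonsmooth optimization over the Stiefel manifold}, IMA J. Numer. Anal. \textbf{44} (2024); arXiv:2205.10500.

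\bibitem{KKL} C.~Kanzow, J.~Kr\"uger, and L.~Lehmann, \emph{Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems}, arXiv:2609.02517, 2026.

\bibitem{Leh} E.~L. Lehmann, \emph{Some concepts of dependence}, Ann. Math. Statist. \textbf{37} (1966), 1137--1153.

\bibitem{San} F.~Santambrogio, \emph{Optimal transport for applied mathematicians}, Birkh\"auser, 2015.

\bibitem{Tch} A.~H. Tchen, \emph{Inequalities for distributions with given marginals}, Ann. Probab. \textbf{8} (1980), 814--827.

\bibitem{Vay} T.~Vayer, \emph{A contribution to optimal transport on incomparable spaces}, Ph.D. thesis, arXiv:2011.04447, 2020.

\bibitem{WZ} R.~Wang and Z.~Zhang, \emph{Quadratic-form optimal transport}, arXiv:2501.04658, 2025.

\bibitem{Whi} W.~Whitt, \emph{Bivariate distributions with given marginals}, Ann. Statist. \textbf{4} (1976), 1280--1289.

\end{thebibliography}

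\end{document}
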